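# The Price of Outliers: Quasi-Polynomial Record Length for Low-Degree Detection of Multiple Periodicities

Claude

*Autonomous unpublished manuscript*

## Abstract

Periodicity detectors must cope with superposed cycles and with outliers. We ask how long a record this requires. The signal is a detrended sum of $m$ sequences with arbitrary waveforms and unknown integer periods at most $P$, observed from a random time origin. An adversary changes a fixed fraction $\varepsilon\in(0,1/2)$ of the samples.

Exhaustive search distinguishes such a record from white noise with $O(mP)$ samples. We prove that Fisher's test, applied to the signs of the data, does so with $P^{O(\log m)}$ samples, whatever the amplitudes. We then prove that this length is nearly optimal among low-degree moment tests, which include a degree-8 version of Fisher's test. At fixed degree and for $m\le P$, they need $P^{\Omega(\log m/\log\log m)}$ samples. At polylogarithmic degree and with $m$ unrestricted, they need $P^{\Omega(\log P/(\log\log P)^3)}$ samples. These bounds are unconditional. Under a conjecture on pseudorandom functions, and again with $m$ unrestricted, no polynomial-time test succeeds on records of length polynomial in $P$.

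**Keywords:** time series; multiple periodicity; periodogram; outliers; low-degree tests

## 1 Introduction

Workloads, traffic and sales often contain several cycles at once, and finding them is the first step in forecasting and anomaly detection. The task is difficult because the waveforms are unknown, the components overlap, and some samples are wrong. The wrong samples may come in long runs or in patterns of their own.

The usual remedy is to limit the influence of each sample and then look for a spectral peak. RobustPeriod, by Wen et al. [24], clips the data, separates scales by wavelets, and applies Fisher's test to a Huber-periodogram. It performs well empirically. Its theory, however, describes one periodogram ordinate when no signal is present. This leaves two basic questions open. Must a clipped sum of periodic components have a visible peak at all? Could a different efficient statistic work with much less data?

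In this paper we study both questions for detrended stationary signals with $m$ integer periods at most $P$ and a fixed fraction of adversarial outliers.

1. **A peak survives.** After any monotone clipping, most of the power lies at rational frequencies with denominator at most $P^{O(\log m)}$, although the common period can be near $P^m$. Hence Fisher's test on the signs tolerates any outlier fraction below $1/2$ on records of length $P^{O(\log m)}$.
2. **On somewhat shorter records, all low-order moments can be erased.** We construct signals with periods at most $P$ that, with probability 99%, agree in 99% of their samples with a sequence having exactly the moments of white noise up to polylogarithmic order. The record can have length $P^{c\log P/(\log\log P)^3}$.
3. **Conditionally, the obstacle affects every efficient algorithm.** Suppose exponentially secure pseudorandom functions can be computed in constant depth with linearly many modular gates, as conjectured in [4]. Then, with $m$ unrestricted, polynomial-time detection needs records of superpolynomial length.

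In summary, $O(P^2)$ samples always contain enough information, but low-degree tests need $\exp((\log P)^{2-o(1)})$ samples in the worst case. Among these tests, a clipped periodogram is optimal up to $\log\log P$ factors in the exponent.

## 2 Related Work

Fisher's test [9] compares the largest periodogram ordinate with the total power. Robust versions replace least squares by another loss [15, 17, 24]. Karabash and Prestin [14] prove consistent recovery in independent heavy-tailed noise. Tenneti and Vaidyanathan [23] determine the record length needed to identify integer periods from exact data. These works do not give record lengths for adversarial outliers.

For sums of $k$ sinusoids, the uncertainty principle [8] limits exact recovery to an outlier fraction of order $1/k$. Kaltofen and Pernet [13] decode from clean arithmetic progressions, and show that the worst-case gain from this method is limited. Chen and De [7] handle a constant fraction of randomly placed outliers. For adversarial outliers they assume granular coefficients or low degree on the Boolean cube. We ask for detection and prediction, which the uncertainty principle does not prevent, and we impose no condition on the coefficients.

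Our upper bound uses the asymptotic Gotsman–Linial conjecture [11], proved in 2026 by OpenAI [20]. Passing from average sensitivity to noise sensitivity is an idea of Peres [21], developed in [3, 12]. We give an arithmetic version in which the number of components replaces the degree. Our forecast is the low-degree algorithm of [18].

Our lower bounds use the low-degree framework surveyed in [16]. Two ingredients are classical. Parity agrees on most inputs with a polynomial of square-root degree [2], and unique-neighbor hashing gives limited independence [22]. The new ingredient is a hash family that is periodic with short periods, has few members, and isolates a point of every small subset of a long interval. The construction resembles Goldreich's generator [10]. We make no assumption about that generator, whose security on structured graphs is delicate [19].

## 3 Methodology

### 3.1 Framework Overview

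We use the model of [24] with the trend removed:
$$y_t=f(t)+n_t+a_t,\qquad f=\sum_{i=1}^m s_i,\qquad t=0,\dots,N-1.$$
Here $n_t$ is noise, $a_t$ is an outlier term, and $s_i:\mathbb Z\to\mathbb R$ has an integer period $T_i\le P$, where $P\ge2$. Let $\mathcal F(m,P)$ be the set of such signals $f$. Components with equal periods can be merged, so $\mathcal F(P,P)$ covers any number of components.

Logarithms are natural unless marked, $e(x)=e^{2\pi ix}$, and $\operatorname{sgn}0=1$. Put $b_t=\operatorname{sgn}y_t$. A random signal is *stationary* if translation preserves its law. Any fixed signal, started at a uniform point of its common period, is an example. We test between two hypotheses.

- $H_0$: the signs $b_t$ are independent and fair.
- $H_1(m,P,\varepsilon)$: the signal $f\in\mathcal F(m,P)$ is stationary, and $b_t\ne\operatorname{sgn}f(t)$ for at most $\varepsilon N$ indices. These indices may depend arbitrarily on $f$.

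Thus $\varepsilon$ accounts for both noise and outliers. An alternative is *exact* if $y_t=f(t)$ at all but $\varepsilon N$ indices. Our upper bounds hold for all of $H_1$, and our lower bounds use only exact alternatives.

A *moment test* of degree $r$ and level $\alpha$ is a polynomial $T$ of degree at most $r$, nonnegative on $\{\pm1\}^N$, with $\mathbb E_{H_0}T(b)\le\alpha$. It rejects when $T(b)\ge1$. Its false alarm probability is at most $\alpha$ by Markov's inequality. Squared autocorrelations, powers of periodogram ordinates, and sums of these all give moment tests.

**Theorem 3.1.** *Fix $\varepsilon\in(0,1/2)$ and $A\ge1$. Let $N^*(P)$ be the least $N$ for which some moment test of degree $(\log N)^A$ and level $0.1$ has power at least $0.9$ throughout $H_1(P,P,\varepsilon)$. There are $c,C>0$, depending only on $\varepsilon$ and $A$, such that for large $P$,*
$$\frac{c\,(\log P)^2}{(\log\log P)^3}\le\log N^*(P)\le C(\log P)^2.$$
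*The same bounds hold if only exact alternatives are considered.*

The proof has three parts: 1) locating the power of a clipped signal; 2) turning that power into a periodogram peak; 3) constructing signals that a few changes turn into apparent noise.

### 3.2 The Spectrum of a Clipped Signal

For $g:\{\pm1\}^n\to\{\pm1\}$, the average sensitivity $\operatorname{AS}(g)$ is the expected number of coordinates whose flip changes $g$ at a uniform point. The next lemma is the theorem of [20]. We include a proof for completeness and claim no credit for the statement or the method.

**Lemma 3.2.** *If $p$ is a real polynomial of degree at most $d$ on $\{\pm1\}^n$, then $\operatorname{AS}(\operatorname{sgn}p)\le8d\sqrt n$.*

*Proof.* We may assume $d\le\sqrt n$ and, after adding a small constant, that $p$ has no zeros. Put $g=\operatorname{sgn}p$. For matrices indexed by the cube, write $\|B\|^2=2^{-n}\sum_{z,z'}B_{zz'}^2$.

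Let $V_k=\{\sqrt{|p|}\,u:\deg u\le k\}$. Let $\Pi_k$ be the orthogonal projection onto $V_k\ominus V_{k-1}$, which has rank $\binom nk$. Define
$$M=\sum_k(k-n/2)\Pi_k,\qquad a_j=2^{-n}\sum_{\operatorname{dist}(z,z')=j}M_{zz'}^2.$$
Then $\sum_ja_j=\|M\|^2=n/4$.

Multiplication $Z$ by a coordinate is symmetric and maps $V_k$ into $V_{k+1}$. Hence $\Pi_jZ\Pi_k=0$ for $|j-k|>1$. With the unitary matrix $U=\sum_ki^k\Pi_k$, we get
$$UZU^*-U^*ZU=2i(MZ-ZM).$$
So $MZ-ZM$ has operator norm at most 1. Its entries show that $M_{zz'}^2\le1/4$ for $z\ne z'$. Summing $\|MZ-ZM\|^2\le1$ over the coordinates gives $\sum_jja_j\le n/4$. Therefore $\sum_{j\ge2}a_j\le a_0$, and
$$a_1\ge n/4-2a_0.\tag{1}$$

Let $H$ be multiplication by $g(z)z_1\cdots z_n$. Parity is orthogonal to polynomials of degree below $n$, so $\Pi_jH\Pi_k=0$ when $j+k<n-d$. Since $H$ is orthogonal, the numbers $\|\Pi_jH\Pi_k\|^2$ form the joint law of two $\operatorname{Bin}(n,1/2)$ variables $J,K$ with $J+K\ge n-d$.

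Put $X=J-n/2+d$ and $Y=n/2-K$. Since $X\ge Y$, we have $(X-Y)^2\le2(X|X|-Y|Y|)$. By symmetry, $\mathbb E\,Y|Y|=0$ and $\mathbb E\,X|X|\le2d\,\mathbb E|J-n/2|+d^2\le d\sqrt n+d^2$. Thus
$$\|MH+HM\|^2=\mathbb E(J+K-n)^2=\mathbb E(X-Y)^2-d^2\le3d\sqrt n.$$

Let $a'$ be the part of $a_1$ coming from edges on which $g$ changes. The diagonal entries of $H$ agree at the ends of such an edge, so $4(a_0+a')\le3d\sqrt n$. The other edges give $a_1\le a'+(n-\operatorname{AS}(g))/4$. With (1), this yields $\operatorname{AS}(g)\le8a_0+4a'\le6d\sqrt n$. ∎

Write a periodic sequence as $g(t)=\sum_\omega\hat g(\omega)e(\omega t)$, with $\omega\in\mathbb Q/\mathbb Z$. Let $q(\omega)$ be the reduced denominator of $\omega$.

**Theorem 3.3.** *Let $f\in\mathcal F(m,P)$, let $\psi:\mathbb R\to[-1,1]$ be nondecreasing, and put $g=\psi\circ f$. For every $Q>1$,*
$$\sum_{q(\omega)>Q}|\hat g(\omega)|^2\le110\sqrt{\frac{\log(2m)\log P}{\log Q}}.$$

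*Proof.* Since $f$ takes finitely many values, $g$ is a convex combination of functions $\operatorname{sgn}(f-\theta)$. The left side is convex in $g$, and $f-\theta\in\mathcal F(m,P)$. So we may take $g=\operatorname{sgn}f$.

Put $\sigma=1/\log Q$, $\eta=\sigma\log P$ and $\mu=\log(2m)$. The claim is trivial if $\eta>\mu$, so assume $\eta\le\mu$.

*A random shift.* Let $L=\operatorname{lcm}(T_1,\dots,T_m)$. Choose a divisor $D$ of $L$ with independent prime exponents, such that $\Pr(p^k\mid D)=p^{-k\sigma}$ for each prime power $p^k\mid L$. Then $\Pr(q\mid D)=q^{-\sigma}$ for all $q\mid L$.

Let $h$ be a uniform multiple of $D$ in $\mathbb Z/L\mathbb Z$, and let $t$ be an independent uniform residue. We have $\mathbb E\,e(\omega h)=q(\omega)^{-\sigma}$ whenever $q(\omega)\mid L$. Parseval's identity gives
$$2\Pr\big(g(t)\ne g(t+h)\big)=\sum_\omega\big(1-q(\omega)^{-\sigma}\big)|\hat g(\omega)|^2.\tag{2}$$
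Each component is rarely moved by this shift, because $\Pr(T_i\nmid h)\le1-T_i^{-\sigma}\le\eta$.

*A random cube.* Take $n=\lceil\mu/\eta\rceil$ independent copies $h_1,\dots,h_n$, and set
$$F(z)=f(t+z_1h_1+\dots+z_nh_n),\qquad z\in\{0,1\}^n.$$
The term coming from $s_i$ depends on at most $d_i=\#\{j:T_i\nmid h_j\}$ coordinates. Hence $\deg F\le\max_id_i$. Since $\mathbb E2^{d_i}\le e^{n\eta}$ and $n\eta\le2\mu$, Jensen's inequality gives
$$\mathbb E\max_id_i\le\log_2(me^{n\eta})\le3\mu/\log2.$$

The two times at the ends of any cube edge have the law of $(t,t+h)$. So Lemma 3.2 gives
$$\Pr\big(g(t)\ne g(t+h)\big)=\frac{\mathbb E\operatorname{AS}(\operatorname{sgn}F)}n\le\frac{24\mu}{\sqrt n\log2}\le\frac{24}{\log2}\sqrt{\mu\eta}.$$
Each frequency with $q(\omega)>Q$ has weight at least $1-1/e$ in (2). Finally, $48/((1-1/e)\log2)<110$. ∎

The theorem covers the Huber score at every threshold, scaled to $[-1,1]$. Clipping creates new frequencies, but little power reaches those with very long periods.

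### 3.3 Robust Fisher's Test and Forecasting

Define
$$S(\omega)=\frac1N\sum_{t=0}^{N-1}b_te(-\omega t),\qquad I_j=N|S(j/N)|^2,\qquad 0\le j<N.$$
Since $\sum_jI_j=N$, Fisher's statistic for the signs is $\max_jI_j/N$. We include frequency zero, as constants have period 1. One FFT computes this statistic and also
$$T(b)=N^{-4/3}\sum_jI_j^4.\tag{3}$$

Under $H_0$, a term in the expansion of $I_j^k$ has nonzero mean only if its $2k$ time indices can be paired. Hence
$$\mathbb E_{H_0}I_j^k\le(2k-1)!!.\tag{4}$$
So (3) is a moment test of degree 8 and level $105N^{-1/3}$.

For forecasting, let $Q=N^{1/5}$ and $\Omega=\{\omega:q(\omega)\le Q\}$, and put $\tilde u(t)=\sum_{\omega\in\Omega}S(\omega)e(\omega t)$.

**Theorem 3.4.** *There is an absolute constant $C$ with the following property. Let $0<\gamma\le1/2-\varepsilon$ and $0<\delta<1$, and suppose*
$$\log N\ge C\delta^{-2}\gamma^{-4}\log(2m)\log P.$$
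*Under $H_1(m,P,\varepsilon)$, with probability at least $1-\delta$:*

*(a) $\max_jI_j\ge N^{1/3}$, so the test (3) rejects;*

*(b) $\operatorname{sgn}\tilde u(t)\ne\operatorname{sgn}f(t)$ for at most $(2\sqrt\varepsilon+3\gamma)^2N$ of the future times $N\le t<2N$.*

*Proof.* Put $g=\operatorname{sgn}f$, $u(t)=\sum_{\omega\in\Omega}\hat g(\omega)e(\omega t)$ and $v=g-u$. The sequence $v$ is real and stationary. For large $C$, Theorem 3.3 gives $\mathbb E\,v(t)^2\le\delta\gamma^2/2$. Hence, with probability at least $1-\delta$,
$$\sum_{t=0}^{2N-1}v(t)^2\le\gamma^2N.$$
This event does not depend on the corruption, and we assume it from now on. Norms and inner products on a window are normalized by its length.

(a) On the observed window, $\langle b,g\rangle\ge2\gamma$ and $|\langle b,v\rangle|\le\gamma$. Since $|\Omega|\le Q^2$, the Cauchy–Schwarz inequality gives
$$\gamma\le\langle b,u\rangle\le Q\max_{\omega\in\Omega}|S(\omega)|.$$
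Fourier inversion gives $S(\omega)=\sum_jS(j/N)\Delta(\omega-j/N)$, where $\Delta(\theta)=N^{-1}\sum_{t<N}e(-\theta t)$. We have
$$|\Delta(\theta)|\le\min\{1,\ (2N\operatorname{dist}(\theta,\mathbb Z))^{-1}\}.\tag{5}$$
Summing over $j$ yields
$$|S(\omega)|\le(3+\log N)\max_j|S(j/N)|.\tag{6}$$
Therefore $\max_jI_j\ge\gamma^2N^{3/5}/(3+\log N)^2$. This is at least $N^{1/3}$ for large $C$.

(b) Distinct points of $\Omega$ are at least $Q^{-2}$ apart. By (5), on any window of length $N$ the Gram matrix of their exponentials is within $\beta=Q^4/N=N^{-1/5}$ of the identity in operator norm.

On the observed window, $\|b-u\|\le2\sqrt\varepsilon+\gamma$. Thus
$$\Big(\sum_{\omega\in\Omega}|S(\omega)-\hat g(\omega)|^2\Big)^{1/2}\le\beta+\sqrt{1+\beta}\,(2\sqrt\varepsilon+\gamma).$$
On the next window it follows that $\|\tilde u-u\|\le2\sqrt\varepsilon+\gamma+4\beta$. For large $C$ we have $4\beta\le\gamma$, so $\|\tilde u-g\|\le2\sqrt\varepsilon+3\gamma$ there. Each wrong sign contributes at least 1 to the sum of squared errors. ∎

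Part (b) applies equally to $y-\theta$. For small $\varepsilon$, it therefore predicts when the clean signal will exceed a given level $\theta$.

### 3.4 Hiding Multiple Periodicities

Call $(m,P,N,r,\varepsilon)$ *hidden* if there are a stationary $f\in\mathcal F(m,P)$ and a random $x\in\{\pm1\}^N$, on one probability space, such that:

- any $r$ coordinates of $x$ are independent and fair;
- with probability at least $1-\varepsilon$, we have $x_t=f(t)$ at all but $\varepsilon N$ indices.

The adversary outputs $y=x$ when this is within its budget, and $y=f$ otherwise. This is an exact alternative. Against it, every moment test of degree $r$ and level $\alpha$ has
$$\text{power}\le\varepsilon+\mathbb E\,T(x)=\varepsilon+\mathbb E_{H_0}T\le\varepsilon+\alpha.\tag{7}$$
If $N\le P$, the parameters are always hidden, by a uniformly random $N$-periodic sign sequence.

#### 3.4.1 From Partitions to Signals

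A family of partitions of $\mathbb Z$ is *$r$-isolating* if every nonempty $A\subseteq\{0,\dots,N-1\}$ with $|A|\le r$ meets some cell of some partition in exactly one point.

**Lemma 3.5.** *Let $\pi_1,\dots,\pi_\ell$ be jointly stationary random partitions of $\mathbb Z$ into residue classes with moduli at most $K$. Suppose they are $r$-isolating with probability at least $1-\varepsilon/2$. Let $d\ge2\sqrt{\ell\log(3/\varepsilon)}$ be an integer with $K^d\le P$. Then $(P,P,N,r,\varepsilon)$ is hidden. If each $\pi_i$ is the partition modulo a fixed integer, then $\ell^d$ components suffice.*

*Proof.* Give every cell of every partition an independent fair sign. Let $z_i(t)$ be the sign of the cell of $\pi_i$ containing $t$. The count $W(t)=\#\{i:z_i(t)=-1\}$ has law $\operatorname{Bin}(\ell,1/2)$.

Choose a polynomial $p$ of degree at most $d$ with $p(k)=(-1)^k$ for all integers $k$ satisfying $|k-\ell/2|\le d/2$. Set $f(t)=p(W(t))$. This signal is stationary, and Hoeffding's inequality gives
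$$\Pr\Big(f(t)\ne\prod_iz_i(t)\Big)\le2e^{-d^2/(2\ell)}\le\varepsilon^2/4.$$

The signal is a polynomial of degree at most $d$ in the $z_i$. It is therefore a linear combination of indicators of intersections of at most $d$ cells. Each such indicator has period at most $K^d$, so $f\in\mathcal F(P,P)$. With fixed moduli, one component for each set of $\min(d,\ell)$ partitions suffices.

Let $\xi_t$ be independent signs, each negative with probability $\varepsilon^2/4$, and put $x_t=\xi_t\prod_iz_i(t)$. By Markov's inequality, $x$ differs from $f$ at more than $\varepsilon N$ indices with probability at most $\varepsilon/2$. If the partitions are not $r$-isolating, replace $x$ by fresh fair signs. This adds at most $\varepsilon/2$ to that probability.

For isolating partitions and $1\le|A|\le r$, some cell sign occurs exactly once in $\prod_{t\in A}x_t$. All these products therefore have mean zero, which gives the required independence. ∎

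The flips $\xi_t$ are not needed for the proof. They remove exact linear relations over $\mathbb F_2$ that Gaussian elimination could otherwise find.

**Theorem 3.6.** *Let $\varepsilon\in(0,1/2)$, $m_0(\varepsilon)\le m\le P$ and $r\ge1$. Then $(m,P,N,r,\varepsilon)$ is hidden whenever*
$$\log N\le\frac{\log m\,\log P}{100\,r\log(3/\varepsilon)\log\log m}.$$

*Proof.* Take
$$d=\Big\lfloor\frac{\log m}{3\log\log m}\Big\rfloor,\qquad\ell=\Big\lfloor\frac{d^2}{4\log(3/\varepsilon)}\Big\rfloor,\qquad K=P^{1/d}.$$
Then $\ell\le(\log m)^2$, $\ell^d\le m$ and $K\ge(\log m)^3$. For large $m$, we can choose $\ell$ distinct primes in $(\sqrt K,K]$. Use the partitions modulo these primes.

Each floor loses at most a factor 2, so the hypothesis implies $N\le K^{\ell/(2r)}$. Two distinct times in the record are thus congruent modulo fewer than $\ell/r$ of the primes. Any point in a set of at most $r$ times is then alone in its class modulo one of them. Apply Lemma 3.5. ∎

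With $r=8$, this shows that the factor $\log(2m)$ in Theorems 3.3 and 3.4 cannot be replaced by $o(\log m/\log\log m)$.

#### 3.4.2 Isolation by Random Residue Trees

Theorem 3.6 loses a factor $r$, which is too much once $r$ is comparable to $\log N$. We avoid this loss by choosing each modulus according to the residues already seen. The number of partitions then does not depend on $r$.

Put $\lambda=\log N$ and $w=2\lceil\log_2r\rceil$, where $r\ge2$. A *residue tree* has depth $w$. Each internal node receives an independent uniform prime $q\le\lambda^4$ and has $q$ children. An integer $t$ arriving at that node moves to child $t\bmod q$.

The integers reaching a given leaf form either the empty set or a residue class with modulus at most $\lambda^{4w}$. So the tree defines a partition of $\mathbb Z$. Translation only relabels the children of each node, so this partition is stationary.

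**Lemma 3.7.** *Let $N$ be sufficiently large and $w\le\lambda$. Put $a=6\lambda/\log\lambda$ and $\ell=\lceil200a\rceil$. Then $\ell$ independent residue trees are $r$-isolating with probability at least $1-2N^{-2}$.*

*Proof.* For $B\subseteq\{0,\dots,N-1\}$, call an internal node a *collision* if exactly two elements of $B$ reach it and both move to the same child. Let $c(B)$ count collisions in all the trees.

*Step 1: every set has few collisions.* A nonzero difference of two times has at most $2\lambda$ prime factors. There are at least $2\lambda^3$ primes up to $\lambda^4$. So two given times at a node move together with probability at most $\lambda^{-2}$.

Reveal the primes one node at a time, in order of depth. The elements reaching a node are known before its prime is revealed. At most $\ell w|B|/2$ nodes are reached by exactly two elements of $B$. Hence $c(B)$ is stochastically dominated by $\operatorname{Bin}(\ell w|B|/2,\lambda^{-2})$. For nonempty $B$ and large $N$, Chernoff's bound gives
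$$\Pr\big(c(B)\ge a|B|\big)\le\Big(\frac{e\ell w}{2a\lambda^2}\Big)^{a|B|}\le\lambda^{-a|B|/2}=N^{-3|B|}.$$
There are at most $N^k$ sets of size $k$. So with probability at least $1-2N^{-2}$,
$$c(B)\le a|B|\qquad\text{for every }B.\tag{8}$$
Fix trees satisfying (8).

*Step 2: failure of isolation forces many uneven splits.* Suppose that $1\le|A|\le r$ and no leaf receives exactly one element of $A$. Let $A_v$ be the elements of $A$ reaching node $v$. Call an internal node *heavy* if $|A_v|\ge2$ and one child receives more than half of $A_v$.

Along the path of any $t\in A$ in any tree, $|A_v|$ starts at most $r$ and ends at least 2. It can fall by a factor of two or more at most $\log_2r\le w/2$ times. So the path contains at least $w/2$ heavy nodes. Summing over elements and trees,
$$\sum_{v\text{ heavy}}|A_v|\ge\frac w2\,\ell|A|.\tag{9}$$

*Step 3: subsampling turns uneven splits into collisions.* For $1\le j\le\log_2r$, let $\mathcal H_j$ be the heavy nodes with $2^j\le|A_v|<2^{j+1}$. Form $B$ by keeping each element of $A$ independently with probability $\rho=2^{-j-1}$.

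Take $v\in\mathcal H_j$ with $s=|A_v|$, and let its largest child receive $s'>s/2$ elements. Then $s'\ge2$ and $\binom{s'}2\ge s^2/16$. The probability that $v$ is a collision for $B$ is at least
$$\binom{s'}2\rho^2(1-\rho)^{s-2}\ge\frac1{64}(1-\rho)^{1/\rho-1}\ge\frac1{64e}>\frac1{174}.$$
Taking expectations in (8) gives $|\mathcal H_j|\le174a\rho|A|$. Hence $\sum_{v\in\mathcal H_j}|A_v|\le174a|A|$.

There are at most $w/2$ values of $j$. So the left side of (9) is at most $(w/2)\,174a|A|$, contradicting $\ell\ge200a$. ∎

**Theorem 3.8.** *There is an absolute constant $C$ such that, for $\varepsilon\in(0,1/2)$, $N\ge N_0(\varepsilon)$ and $r\ge2$, the parameters $(P,P,N,r,\varepsilon)$ are hidden whenever*
$$\log P\ge C\log r\,\sqrt{\log N\,\log\log N\,\log(3/\varepsilon)}.$$

*Proof.* We may assume $P<N$. The hypothesis then implies $w\le\lambda$. Apply Lemma 3.5 to the trees of Lemma 3.7, with $K=\lambda^{4w}$ and $d=\lceil2\sqrt{\ell\log(3/\varepsilon)}\rceil$. Since $\ell=O(\lambda/\log\lambda)$,
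$$\log K^d=4wd\log\lambda=O\Big(\log r\sqrt{\lambda\log\lambda\,\log(3/\varepsilon)}\Big).$$
This is at most $\log P$ for large $C$. ∎

*Proof of Theorem 3.1.* For the upper bound, use the test (3) and Theorem 3.4 with $m=P$, $\gamma=1/2-\varepsilon$ and $\delta=0.1$.

For the lower bound, suppose $P<N$ and $\log N\le c(\log P)^2/(\log\log P)^3$. Then $\log\log N\le2\log\log P$. For small $c$, Theorem 3.8 applies with $r=\lceil(\log N)^A\rceil$. By (7), the power is at most $\varepsilon+0.1<0.9$. The case $N\le P$ was noted after (7). ∎

## 4 Comparisons and Discussions

### 4.1 Comparison with Exhaustive Search

The lower bounds do not come from a lack of information.

**Proposition 4.1.** *Let $\gamma=1/2-\varepsilon\in(0,1/2)$. If $N\ge CmP\gamma^{-2}\log(1/\gamma)$, for an absolute constant $C$, some test has false alarm probability at most $e^{-\gamma^2N}$ and power 1 throughout $H_1(m,P,\varepsilon)$.*

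*Proof.* Reject if the signs of some $f\in\mathcal F(m,P)$ differ from $b$ at no more than $\varepsilon N$ indices. Each of the at most $P^m$ lists of periods defines a vector space of dimension at most $k=mP$. By the Sauer–Shelah lemma, each space gives at most $(eN/k)^k$ sign patterns. Hoeffding's inequality bounds the false alarm probability by $P^m(eN/k)^ke^{-2\gamma^2N}\le e^{-\gamma^2N}$. ∎

### 4.2 Comparison with Existing Detectors

Take $x$ from Theorem 3.8 with $r\ge2\lceil\log N\rceil$. Then (4) holds for $x$ with $k=\lceil\log N\rceil$. Since $(2k-1)!!\le k^k$, Markov's inequality gives $\max_jI_j\le e^2\lceil\log N\rceil$ with probability at least $1-1/N$. This is the order of the largest peak of white noise.

On this event, the least-squares sinusoid at each Fourier frequency has amplitude $o(1)$, so all residuals are at most $1+o(1)$ in absolute value. For a fixed Huber threshold $\zeta>1$ and large $N$, that sinusoid is also the Huber fit. Thus the Huber-periodogram at the frequencies $j/N$, $0<j<N/2$, has no larger peak.

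The construction also defeats every test computed from the signs by polynomial-size, constant-depth AND/OR/NOT circuits. Such circuits cannot distinguish sufficiently high polylogarithmic independence from full independence [5].

### 4.3 Ablation: Removing the Outliers

When $\varepsilon=0$, the test (3) needs only polynomially many samples. The argument follows Bruck [6].

Write a nonzero $f$ as a sum of at most $P^2$ exponentials, and let $c_*$ be the largest modulus of a coefficient. If $N\ge P^4$, then (5) shows that the empirical Fourier coefficient at the corresponding frequency has modulus at least $c_*/2$. Therefore
$$\frac{c_*}2\le\frac1N\sum_t|f(t)|=\frac1N\sum_tb_tf(t)\le P^2c_*\sup_\omega|S(\omega)|.$$
By (6), the test rejects for all sufficiently large $N\ge P^7$. It also rejects when $f=0$, since then $I_0=N$.

So the jump from polynomial to quasi-polynomial length is caused by the outliers, and any fixed positive fraction causes it.

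### 4.4 General Polynomial-Time Algorithms

Moment tests do not include every efficient algorithm. For a statement about all of them we need a complexity assumption.

A *modular circuit* consists of layers of gates. Each gate outputs a bit determined by one integer linear form, modulo 6, in the input bits and the outputs of earlier layers.

**Assumption M.** There are constants $h\ge1$ and $c>0$, a finite set $\Sigma$ with $|\Sigma|\ge2$, and for each $\kappa$ a random function $F:\{0,1\}^\kappa\to\Sigma$, with two properties:

- Each realization is determined by $O(1)$ gates of a modular circuit with $h$ layers and $O(\kappa)$ gates.
- Oracle circuits of size $2^{c\kappa}$ distinguish $F$ from a uniformly random function with advantage $o(1)$.

Boneh et al. [4] proposed a candidate with three layers and $\Sigma=\mathbb Z_3$. The assumption is unproved, and we use it only in this subsection.

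We also use a theorem of Alman and Williams [1, Theorem 1.2]. For each symmetric Boolean function of $n$ bits and each $\eta\in(0,1/2)$, there is a random real polynomial of degree $O(\sqrt{n\log(1/\eta)})$ that equals the function at any given input with probability at least $1-\eta$.

**Lemma 4.2.** *Fix $h$ and $\eta\in(0,1/2)$. Consider a modular circuit with $h$ layers and $G$ inputs and gates in total. Any real function of a bounded number of its gates equals, at each input with probability at least $1-\eta$, a random polynomial in the inputs of degree $O((G\log G)^{1-2^{-h}})$.*

*Proof.* We eliminate the layers from the top. Suppose we have a polynomial of degree at most $D\ge1$ in the wires up to some layer. Let $z$ denote the wires below that layer.

Each variable is a linear combination of six characters $e(\Lambda(z)/6)$, where $\Lambda$ is an integer linear form. So the polynomial is a linear combination of at most $(6G+6)^D$ characters. Grouping variables by their coefficient modulo 6 writes each character as a product of five factors. Each factor is a linear combination of six symmetric Boolean functions of its group.

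Replace each of these functions by a random polynomial with error $\eta/(30h(6G+6)^D)$, and take the real part. At a given input, the result is wrong with probability at most $\eta/h$. Its degree in $z$ is $O(\sqrt{DG\log G})$. Starting from $D=O(1)$ and repeating $h$ times proves the lemma. ∎

**Theorem 4.3.** *Suppose Assumption M holds. Fix $\varepsilon\in(0,1/2)$, let $P\to\infty$, and let*
$$P\le N\le\exp\big((\log P)^{1+2^{-h-1}}\big).$$
*There is an exact alternative in $H_1(P,P,\varepsilon)$ against which every test of circuit size $N^{O(1)}$ and false alarm probability $\alpha$ has power at most $\alpha+\varepsilon+o(1)$.*

*Proof.* Put $\nu=2^{-h}$ and $\kappa=\lceil(\log P)^{1+\nu}\rceil$, so that $N=2^{o(\kappa)}$. Let $R(t)$ list in binary the residues of $t$ modulo all primes up to $\kappa/4$. For large $\kappa$, this uses at most $\kappa/2$ bits. The product $L$ of these primes is $e^{(1+o(1))\kappa/4}>N$. Choose $t_0$ uniformly modulo $L$.

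Fix $j$ with $|\Sigma|^{-j}\le\varepsilon^2/4$. Choose $\phi:\Sigma^j\to\{-1,0,1\}$ taking the values $\pm1$ equally often and the value 0 at most once. Padding the arguments to $\kappa$ bits, set
$$x_t=\phi\big(F(R(t_0+t),1),\dots,F(R(t_0+t),j)\big),$$
and replace each zero by a fresh fair sign.

All $jN$ arguments are distinct. If $F$ were uniformly random, the $x_t$ would be independent and fair. By Assumption M, the test rejects $x$ with probability at most $\alpha+o(1)$. The same assumption bounds the expected fraction of replaced zeros by $\varepsilon^2/4+o(1)$.

Apply Lemma 4.2, with $\eta=\varepsilon^2/2$, to the displayed expression as a function of the bits of $R$. We obtain a random polynomial $p$ of degree $D=O((\kappa\log\kappa)^{1-\nu})$, chosen independently of $t_0$. The signal $f(t)=p(R(t_0+t))$ is stationary. Each of its monomials has period at most $\kappa^D$, and
$$D\log\kappa=O\big((\log P)^{1-\nu^2}(\log\log P)^2\big)=o(\log P).$$
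Hence $f\in\mathcal F(P,P)$.

The expected fraction of disagreements between $x$ and $f$ is at most $\varepsilon^2$ for large $P$. By Markov's inequality, the adversary can output $x$ with probability at least $1-\varepsilon$. Otherwise it outputs $f$. ∎

### 4.5 Scope

The lower bounds concern worst-case signals. These have many components and may be very large at the corrupted times, so there is no conflict with the success of [24] on two or three ordinary cycles. A period estimator that returns an empty list on white noise is also a detector, so Theorem 4.3 limits such estimators too.

Our positive results give detection and sign prediction, not the list of periods. That list is not identifiable in this generality, since a component supported on few residues can be mistaken for outliers.

Theorem 3.3 holds for every signal, but Theorem 3.4 uses stationarity. We have not proved the same record length for every fixed time origin. The bound for general algorithms is conditional and has a smaller exponent than the bound for moment tests.

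## 5 Conclusion

For stationary sums of sequences with integer periods at most $P$, a fixed fraction of adversarial outliers raises the record length needed by polylogarithmic-degree moment tests from polynomial to $\exp((\log P)^{2+o(1)})$. Fisher's test on clipped data attains this length, while exhaustive search needs only $O(P^2)$ samples. It remains open to remove the random time origin, and to prove a lower bound with the same exponent for all polynomial-time algorithms under a standard assumption.
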